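# How Much Within-Cluster Dependence Can Survey Kernel Regression Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Survey populations are usually clustered, and units in the same cluster are dependent. Clair (2016) argued that this leaves the leading terms of the mean squared error (MSE) of the probability weighted local constant estimator unchanged when the ρ-mixing coefficients are $O(\tau^{-1-\epsilon})$. This paper finds the limit of that conclusion when both regressors and errors may be dependent. I assume independent stationary clusters of common size $m$, a bound on the joint distribution of pairs of units, and a noninformative design with bounded weights and nearly uncorrelated inclusions. There are three results. First, let the mixing coefficients be bounded by a nonincreasing $\rho(\tau)\to0$, and let $v$ be the product of the bandwidths. If $mv\ge1$, the largest possible inflation of the model component of the asymptotic variance is

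$$\exp\Big\{\Big(\frac2\pi+o(1)\Big)\int_{1/v}^m\frac{\rho(t)}t\,dt+o(1)\Big\}.$$

When $1/v=m^\eta$ with $0<\eta<1$, the leading terms are therefore guaranteed to be unchanged if and only if $\rho(\tau)\log\tau\to0$. Second, if the bound settles at $\rho_0\in(0,1)$, the largest inflation is of order $(1+mv)^{(2/\pi)\arcsin\rho_0}$. Finally, matching minimax bounds for twice differentiable regression functions show that no other estimator avoids the resulting loss of rate.

Keywords: Nonparametric regression, complex surveys, ρ-mixing, design effect, minimax lower bound.

## 1 Introduction

Survey statisticians measure the cost of dependence by the design effect, the ratio of an estimator's variance to its variance under independent observations. For a mean estimated from clustered data, this ratio typically grows with the cluster size (Kish 1965). Kernel estimators are more forgiving. They use only the units whose regressors lie in a small window, and two such units are seldom close neighbours within a cluster.

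Clair (2016) studied the probability weighted local constant estimator under combined model and design inference. He found that its variance is the usual one multiplied by $\Delta+Q$, where $\Delta$ comes from the sampling plan and $Q$ is the sampling rate. He then arranged the units of each cluster on a line and let the clusters grow. His Theorem 4.3 and its proof assert that the leading terms are unaffected by ρ-mixing with $\rho(\tau)=O(\tau^{-1-\epsilon})$.

Related conclusions are known for time series. Masry and Fan (1997) treated local polynomial regression with summable coefficients. Bradley (1983) treated density estimation under the much weaker condition $\sum_j\rho(2^j)<\infty$. That condition is due to Ibragimov (1975), and Bradley (1987) showed that it is essentially sharp for the central limit theorem under second moments. For clustered data, Shimizu (2024) left the dependence unrestricted and found that growing clusters add a term to the variance. Hall and Hart (1990) obtained slower optimal rates under long-range dependent errors.

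The question I ask is: how weak can the mixing condition be, and what replaces $\Delta+Q$ beyond that point? Clair states his condition for the regressors and treats the errors as uncorrelated. I impose it on regressors and outcomes jointly, so that errors may be correlated, and I add the customary bound on the distribution of pairs.

In this setting $\Delta+Q$ becomes $\Delta+QD_N$, and I determine the worst case of $D_N$. Only lags between the reciprocal of the window volume and the cluster size matter. Consequently, the boundary lies strictly beyond Ibragimov's condition. With a fixed number of clusters, one continuous regressor and bandwidth $N^{-1/5}$, the bound $\rho(\tau)\sim1/(\log\tau\log\log\tau)$ is harmless, although $\sum_j\rho(2^j)=\infty$. Under $\rho(\tau)\sim c/\log\tau$, the worst case of $D_N$ converges to $5^{2c/\pi}$.

Section two describes the population and the sampling plan. Section three gives a sharp variance inequality for cluster totals. Section four derives the worst-case correction factor and constructs a population that attains it. Section five gives the lower bound for all estimators, and section six concludes. Proofs are in Appendix **A**.

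## 2 Sampling methods

### 2.1 Clustering

The population has $N$ units in $N/m$ independent clusters of size $m$, where $m$ may vary with $N$. Each cluster is distributed as $m$ consecutive terms of a strictly stationary sequence $(x_i,y_i)_{i\in\mathbb Z}$. The regressor $x_i=(x_i^c,x_i^d)$ has $q\ge1$ continuous components and $r\ge0$ components with finitely many values. Its density is $f$. The target is the regression function at a fixed point $x_0$.

**Assumption 2.1** (Model). *The outcome is $y_i=g(x_i)+\sigma(x_i)\varepsilon_i$, with $E(\varepsilon_i|x_i)=0$ and $E(\varepsilon_i^2|x_i)=1$. The functions $f$, $g$ and $\sigma>0$ are bounded and continuous at $x_0$, and $f(x_0)>0$.*

**Definition 2.1.** *The mixing coefficient of a stationary sequence at lag $\tau$ is the supremum of the correlations between square integrable functions of the terms $i\le0$ and of the terms $i\ge\tau$. For a real sequence, the linear coefficient is the same supremum over finite linear combinations.*

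Fix a nonincreasing sequence $\rho(\tau)\in[0,1]$ and a constant $B\ge4$.

**Assumption 2.2** (Dependence). *For every $\tau\ge1$, the mixing coefficient of $(x_i,y_i)$ is at most $\rho(\tau)$. Also, for all measurable $A$ and $A'$,*

$$E\big[(1+|\varepsilon_0|)(1+|\varepsilon_\tau|)\mathbf 1(x_0'\in A,\ x_\tau\in A')\big]\le B\,P(x_1\in A)P(x_1\in A'),\tag{2.1}$$

*where $x_0'$ denotes the regressor of unit $0$.*

Condition (2.1) excludes ties in the continuous regressors. Independent observations satisfy it with $B=4$. Let $\mathcal P$ be the set of laws that satisfy both assumptions for given $f,g,\sigma,\rho$ and $B$.

I consider two cases.

* Dependence is **vanishing** if $\rho(\tau)\to0$. Put $\rho(t)=\rho(\lfloor t\rfloor)$ for real $t\ge1$, and define
$$\Lambda(a,m)=\frac2\pi\int_a^m\frac{\rho(t)}t\,dt\quad(1\le a\le m),\qquad\Lambda(a,m)=0\quad(a>m).$$
* Dependence is **persistent** if $\rho(\tau)=\rho_0\in(0,1)$ for all large $\tau$. Put $\alpha=(2/\pi)\arcsin\rho_0$.

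### 2.2 Complex surveys

A sample $S$ is drawn with inclusion probabilities $\pi_i$ and $\pi_{ij}$. Write

$$w_i=1/\pi_i,\qquad n=\sum_i\pi_i,\qquad Q=n/N,\qquad\Delta=nN^{-2}\sum_i(w_i-1).$$

**Assumption 2.3** (Sample design). *The sample is drawn independently of the population values. As $N\to\infty$, $\min_i\pi_i$ stays away from zero and $n\max_{i\ne j}|\pi_{ij}-\pi_i\pi_j|$ stays bounded.*

Throughout, $c$ and $C$ are positive constants that may change from line to line.

## 3 Cluster totals

It helps to begin with an ordinary total. For a weakly stationary real sequence $(X_i)$ with unit variance, let

$$V(m)=\operatorname{var}(X_1+\dots+X_m)/m.$$

**Theorem 3.1.**

*(i) Suppose that $\rho(\tau)\to0$ and that the linear coefficients are at most $\rho(\tau)$. For each $\epsilon\in(0,1)$ there is a constant $A$, depending only on $\epsilon$ and $\rho$, such that all integers $a\le m$ with $aV(a)\ge A$ satisfy*

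$$\Big|\log\frac{V(m)}{V(a)}\Big|\le(1+\epsilon)\Lambda(a,m)+\epsilon.\tag{3.1}$$

*In particular, $V(m)\le C_{\epsilon,\rho}\exp\{(1+\epsilon)\Lambda(1,m)\}$.*

*(ii) If the linear coefficient at lag one is at most $\sin(\pi\alpha/2)$, where $0<\alpha<1$, then $V(m)\le C_\alpha m^\alpha$.*

*(iii) For each $m$, some Gaussian moving average satisfying the hypothesis of (i) has $V(m)\ge c_{\epsilon,\rho}\exp\{(1-\epsilon)\Lambda(1,m)\}$. Likewise, one satisfying the hypothesis of (ii) has $V(m)\ge c_\alpha m^\alpha$.*

Inequalities of the form $V(m)\le C\exp\{K\sum_{2^j\le m}\rho(2^j)\}$ go back to Ibragimov (1975) and Peligrad (1982). The best constant I know of is $K=1+\epsilon$, which does not require stationarity (Lin & Lu 1996, Chapter 2). When $\sum_j\rho(2^j)=\infty$, Theorem 3.1 shows that the infimum of the valid constants for stationary sequences is $(2\log2)/\pi\approx0.44$. The number $\pi$ enters as the best constant in Hilbert's inequality.

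Part (ii) can also be deduced from Helson and Szegő (1960), and I include a direct proof only for completeness. The examples in (iii) use their idea, developed by Helson and Sarason (1967), of controlling dependence through the phase of the moving average filter.

## 4 Weighted Nonparametric Regression Estimator

### 4.1 Local constant estimator

Define the mixed data kernel and the estimator by

$$K(x)=\prod_{s=1}^qk\Big(\frac{x_s^c-x_{0s}^c}{h_s}\Big)\prod_{s=1}^r\lambda_s^{\mathbf 1(x_s^d\ne x_{0s}^d)},\qquad\hat g=\frac{\sum_{i\in S}w_iy_iK(x_i)}{\sum_{i\in S}w_iK(x_i)},$$

with $\hat g=0$ if the denominator vanishes. Let $v=h_1\cdots h_q$ and $\kappa=\int k^2$.

**Assumption 4.1** (Kernel). *The function $k$ is a bounded symmetric density with finite variance. The bandwidths are nonrandom, $h_s\to0$, $0\le\lambda_s\to0$ and $Nv\to\infty$.*

Put $Z_i=(y_i-g(x_0))K(x_i)$. When the denominator is positive, $\hat g-g(x_0)=\hat\ell/\hat f$, where

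$$\hat\ell=\frac1{Nv}\sum_{i\in S}w_iZ_i,\qquad\hat f=\frac1{Nv}\sum_{i\in S}w_iK(x_i).$$

As in Clair (2016), the leading terms of the MSE are the squared mean and the variance of $\hat\ell/f(x_0)$, taken over both model and design. Dependence enters through

$$D_N=\frac{\operatorname{var}(Z_1+\dots+Z_m)}{m\operatorname{var}(Z_1)}.$$

### 4.2 Asymptotic properties

In this subsection Assumptions 2.1–2.3 and 4.1 hold, and dependence is vanishing or persistent.

**Theorem 4.1.** *Uniformly over $\mathcal P$, $\hat f\to f(x_0)$ in probability. The mean of $\hat\ell$ is the same as for an i.i.d. population, and*

$$\operatorname{var}\Big(\frac{\hat\ell}{f(x_0)}\Big)=\big\{(\Delta+QD_N)(1+o(1))+o(1)\big\}\frac{\kappa^q\sigma^2(x_0)}{nvf(x_0)}.\tag{4.1}$$

The leading terms thus agree with the i.i.d. ones exactly when $D_N\to1$. The main result evaluates $\bar D_N=\sup_{\mathcal P}D_N$. Write $\Lambda_N=\Lambda(1/v,m)$.

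**Theorem 4.2.**

*(i) Under vanishing dependence,*

$$\log\bar D_N=(1+o(1))\Lambda_N+o(1),\tag{4.2}$$

*and $\log D_N\ge-(1+o(1))\Lambda_N-o(1)$ uniformly over $\mathcal P$.*

*(ii) Under persistent dependence, $\bar D_N\asymp(1+mv)^\alpha$.*

*(iii) In both cases the stated size of $\bar D_N$ is attained by laws with i.i.d. regressors and conditionally normal errors. Every subsequence of population sizes has a further subsequence along which one fixed law of this kind attains it.*

Under vanishing dependence, it follows that $D_N\to1$ for every fixed law in $\mathcal P$ if and only if $\Lambda_N\to0$. If $mv$ is bounded, any decay of $\rho$ is enough. For larger clusters the criterion takes a simple form.

**Corollary 4.1.** *Let dependence be vanishing. Suppose that the populations are indexed by $m=1,2,\dots$ and that $\log(1/v)/\log m\to\eta\in(0,1)$.*

*(i) $D_N\to1$ for every law in $\mathcal P$ if and only if $\rho(\tau)\log\tau\to0$.*

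*(ii) $\bar D_N$ is bounded if and only if $\rho(\tau)\log\tau$ is bounded.*

*(iii) If $\rho(\tau)\log\tau\to c$, then $\bar D_N\to\eta^{-2c/\pi}$.*

### 4.3 A least favourable population

The following construction places the dependence on the units that the estimator uses. The errors are read from a Gaussian process on a clock that advances mainly when a regressor falls in the kernel window.

**Example 4.1.** Take a polynomial $b(z)=\sum_{j=0}^{n_b}b_jz^j$ with $b_j\ge0$ and $b_0=1$. Put

$$\|b\|^2=\sum_jb_j^2,\qquad D_b=b(1)^2/\|b\|^2.$$

Let $W$ be Gaussian white noise on the real line. For a bounded measurable set $A$, define

$$Y(A)=\|b\|^{-1}\sum_jb_jW(A-j).$$

Draw the $x_i$ independently from $f$, and independently of $W$. Choose $\delta\in(0,1/2)$ and a function $0\le\psi\le1$ with $p=E\psi(x_1)^2>0$.

Place intervals $I_i$ of length $\psi(x_i)^2$ on the line in the order of $i$, with $I_1$ starting at zero. Leave a gap of length $\delta p$ between consecutive intervals. Set

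$$\varepsilon_i=Y(I_i)/\psi(x_i).$$

When $\psi(x_i)=0$, use an independent standard normal variable instead.

Appendix **A.4** shows that each $\varepsilon_i$ is standard normal and independent of the regressors. The dependence is therefore invisible in the distribution of a single unit. Nevertheless, for suitable $b$ and for $\psi$ proportional to $\sigma K$, the variance of the kernel sum is inflated by at least about $D_b$.

## 5 Bandwidth Selection and Other Estimators

An analyst could respond by changing the bandwidth or by modelling the dependence. The next result shows that changing the bandwidth already gives the best possible exponents.

Let $\mathcal G$ consist of the functions that are bounded by one together with their partial derivatives in $x^c$ up to order two. Define

$$R_N=\inf_T\ \sup_{g\in\mathcal G}\ \sup_{\mathcal P}\ E\{T-g(x_0)\}^2.$$

Here $T$ may use the sampled values, the weights, the cluster labels and the positions within clusters. It may also depend on $f$, $\sigma$ and $\rho$.

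**Theorem 5.1.** *Let Assumptions 2.1–2.3 hold, and let $f$ have bounded partial derivatives in $x^c$ up to order two.*

*(i) Under vanishing dependence, with $\Lambda_N^*=\Lambda(N^{q/(4+q)},m)$,*

$$R_N=N^{-4/(4+q)}\exp\Big\{\Big(\frac4{4+q}+o(1)\Big)\Lambda_N^*+O(1)\Big\}.$$

*In particular, the i.i.d. rate is attainable if and only if $\Lambda_N^*$ is bounded.*

*(ii) Under persistent dependence,*

$$R_N\asymp N^{-4/(4+q)}+(m^\alpha/N)^{4/(4+(1-\alpha)q)}.$$

*The lower bounds hold even if the whole population is observed and the law of $(x_i,\varepsilon_i)_{i\in\mathbb Z}$ is known. The upper bounds are attained by $\hat g$ truncated to $[-1,1]$, with all $\lambda_s=0$ and all $h_s$ equal, respectively, to*

$$h=(e^{\Lambda_N^*}/N)^{1/(4+q)}\quad\text{and}\quad h=\max\big\{N^{-1/(4+q)},(m^\alpha/N)^{1/(4+(1-\alpha)q)}\big\}.\tag{5.1}$$

For example, take $q=1$, a fixed number of clusters and $\rho_0=1/2$. Then $\alpha=1/3$, and the best possible MSE is of order $N^{-4/7}$ in place of $N^{-4/5}$.

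## 6 Conclusion

This paper determined how much dependence within clusters is compatible with the i.i.d. behaviour of weighted kernel regression. Under the stated assumptions, and with the polynomial growth of Corollary 4.1, the mixing rate $O(\tau^{-1-\epsilon})$ can be relaxed to $o(1/\log\tau)$ and no further. At $c/\log\tau$ the worst-case variance is inflated by an explicit constant. Once $\Lambda_N^*$ is unbounded, every estimator loses the i.i.d. rate. Unequal cluster sizes, informative designs, limiting distributions and data-driven bandwidths were not treated.

## A Proofs

### A.1 Proof of Theorem 3.1(i) and (ii)

Assume without loss of generality that $EX_i=0$.

**Part (i).** *Step 1: continuous time.* Let $X(t)=X_{\lfloor t+U\rfloor}$, where $U$ is uniform on $[0,1)$ and independent of the sequence. This process is weakly stationary, and its covariance $\gamma$ is the linear interpolation of the original one.

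For bounded, compactly supported $\varphi$, write $X(\varphi)=\int\varphi(t)X(t)\,dt$. Suppose that the support of $\varphi_1$ lies at least $t\ge1$ to the left of that of $\varphi_2$. Conditioning on $U$ and applying the Cauchy–Schwarz inequality gives

$$|EX(\varphi_1)X(\varphi_2)|\le\rho(t)\|X(\varphi_1)\|_2\|X(\varphi_2)\|_2.\tag{A.1}$$

Let $s(t)=E(\int_0^tX(u)\,du)^2$. Then $s(0)=s'(0)=0$, $s''=2\gamma$ and $s(t)\le t^2$. For an integer $j$, the integral up to $j$ equals $X_0+\dots+X_{j-1}+U(X_j-X_0)$. Hence

$$\big|\sqrt{s(j)}-\sqrt{jV(j)}\big|\le2.\tag{A.2}$$

*Step 2: $s$ is nearly linear.* This step is a uniform version of Ibragimov's slow variation argument. Take adjacent intervals of lengths $t$ and $t'$. Remove from the second an initial piece of length $\min(\tau,t')$, whose integral has norm at most $\tau$. By (A.1),

$$|s(t+t')-s(t)-s(t')|\le2\rho(\tau)\sqrt{s(t)s(t')}+4\tau\sqrt{s(t)}.$$

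Thus, for each $\delta>0$, there is a constant $C_\delta$ depending only on $\delta$ and $\rho$ such that

$$|s(t+t')-s(t)-s(t')|\le\delta\{s(t)+s(t')\}+C_\delta.\tag{A.3}$$

In particular, $s(t)\ge s(a)/2-C$ for all $t\ge a$.

For the rest of this part, $o(1)$ refers to $s(a)\to\infty$ and is uniform over the admissible sequences. Put $F(t)=s(at)/s(a)$. By (A.3),

$$|F(t+t')-F(t)-F(t')|\le o(1)\{1+F(t)+F(t')\}.$$

Since $F\ge0$ and $F(1)=1$, taking $t+t'=1$ bounds $F$ on $[0,1]$. Iteration bounds it on each compact interval.

Therefore $F(t+t')=F(t)+F(t')+o(1)$ uniformly on compact sets. This gives $F(t)\to t$ for rational $t$, and also $F(t+t')\ge F(t)-o(1)$. Hence $F(t)\to t$ uniformly on compact sets.

For any fixed smooth, even, compactly supported function $H$, two integrations by parts now give

$$\int_{\mathbb R}\gamma(u)H(u/a)\,du=\frac1a\int_0^\infty s(at)H''(t)\,dt=\frac{s(a)}a\{H(0)+o(1)\}.\tag{A.4}$$

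*Step 3: a differential inequality.* Among nonnegative functions on $(0,\infty)$ with $\int\varphi^2=1$, the supremum of

$$J=\iint\frac{\varphi(t)\varphi(t')}{t+t'}\,dt\,dt'$$

is $\pi$ (Hardy, Littlewood & Pólya 1952, Chapter IX). By approximation and dilation, we may choose a smooth $\varphi$ with compact support in $(1,\infty)$ and with $J$ arbitrarily close to $\pi$. Define

$$H(t)=\frac1J\int_{|t|}^\infty\frac{(\varphi*\varphi)(u)}u\,du,\qquad\tilde V(a)=\int_{\mathbb R}\gamma(u)H(u/a)\,du.$$

The function $H$ is smooth, even and compactly supported, and $H(0)=1$. So $\tilde V(a)=(1+o(1))s(a)/a$.

Let $\varphi_\pm(t)=a^{-1/2}\varphi(\pm t/a)$. Differentiation gives the identity

$$a\tilde V'(a)=\frac2J\int_0^\infty\gamma(u)(\varphi*\varphi)(u/a)\,du=\frac2J\,EX(\varphi_-)X(\varphi_+).$$

Applying (A.4) to the function $t\mapsto\int\varphi(u)\varphi(u+t)\,du$ shows that $EX(\varphi_\pm)^2=(1+o(1))s(a)/a$. Then (A.1) yields

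$$|a\tilde V'(a)|\le(2/J+o(1))\,\rho(a)\tilde V(a).$$

By Step 2, $s$ remains large on $[a,m]$ if $s(a)$ is large. Integrating the last inequality and using (A.2) proves (3.1).

For the final statement, take the least $a\le m$ with $aV(a)\ge A$. It satisfies $V(a)\le(\sqrt A+1)^2$. If there is no such $a$, then $V(m)<A$.

**Part (ii).** Let $\mu$ be the spectral probability measure on the unit circle, and put $\rho_0=\sin(\pi\alpha/2)$. For a real polynomial $F(z)=\sum F_jz^j$,

$$\int zF^2\,d\mu=\operatorname{cov}\Big(\sum F_jX_{1+j},\sum F_jX_{-j}\Big)\le\rho_0\int|F|^2\,d\mu.$$

This extends to real power series that converge beyond the unit circle.

For $0<\delta<1$, let $G(z)=\{1-(1-\delta)z\}^{\alpha-1}$. The function $(G-1)/z$ is analytic and has no zeros on $|z|<1/(1-\delta)$, and it is positive at zero. So it equals $F^2$ for such a series. It follows that

$$\int(\operatorname{Re}G-\rho_0|G|)\,d\mu\le2.$$

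The integrand is nonnegative, because $|\arg G|\le(1-\alpha)\pi/2$.

At $z=e^{it}$ with $|t|\le\delta$, the number $1-(1-\delta)z$ has modulus at most $2\delta$ and argument at most $\pi/4$ in absolute value. There the integrand is at least $c_\alpha\delta^{\alpha-1}$. Hence $\mu(|t|\le\delta)\le C_\alpha\delta^{1-\alpha}$, a bound that is trivial for $\delta\ge1$. Summing over dyadic ranges of $|t|$ gives

$$V(m)\le\int\min\{m,\pi^2/(mt^2)\}\,d\mu\le C_\alpha m^\alpha.\qquad\square$$

### A.2 Proof of Theorem 3.1(iii)

For $b$ as in Example 4.1, let $\gamma_b(j)=\|b\|^{-2}\sum_ib_ib_{i+j}$. These are the correlations of the moving average with filter $b$. They are nonnegative, vanish for $|j|>n_b$ and sum to $D_b$. Let $r_b(\tau)$ be the linear coefficient of this moving average.

**Lemma A.1.** *Let $d_j\ge0$, with $\theta_l=\pi\sum_{j\ge l}d_j$ and $\theta_0<\pi/2$. Let $n_j\ge0$ be integers with finite sum. There is a polynomial $b$ with nonnegative coefficients, $b_0=1$ and $n_b\le\sum n_j$, such that*

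$$D_b\ge\cos\theta_0\prod_j\Big(\frac{n_j+2}2\Big)^{2d_j},\qquad r_b(\tau)\le\sin\theta_l\quad\text{whenever }\tau>\sum_{j<l}n_j.$$

*Proof.* Let $P_j$ be the average of the Taylor polynomials of $(1-z)^{-d_j}$ of degrees $0,\dots,n_j$, and put $b=\prod_jP_j$. Only finitely many factors differ from one. All coefficients are nonnegative, and $b(0)=1$.

For $|z|<1$, $P_j(z)$ is an average of values $(1-ze^{it})^{-d_j}$ against the nonnegative Fejér kernel. These values lie in the convex sector $|\arg|\le\pi d_j/2$, and their real parts are bounded away from zero. So $P_j$ has no zeros on the closed disc and takes its values in that sector.

It follows that $|\arg b^2|\le\theta_0$. Integrating over the circle with total mass one,

$$\cos\theta_0\,\|b\|^2\le\operatorname{Re}\int b^2=b(0)^2=1.$$

Moreover, since $1+d_j/i\ge(1+1/i)^{d_j}$,

$$P_j(1)=\frac1{n_j+1}\binom{n_j+d_j+1}{n_j}=\prod_{i=2}^{n_j+1}\Big(1+\frac{d_j}i\Big)\ge\Big(\frac{n_j+2}2\Big)^{d_j}.$$

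This proves the bound on $D_b$.

Now write $b=b_-b_+$, where $b_-=\prod_{j<l}P_j$. For real polynomials $F$ and $G$, we have on the circle

$$z^\tau FG|b|^2=\Phi\cdot\frac{\overline{b_+}}{b_+},\qquad\Phi=z^\tau\overline{b_-}\,FG\,b_-b_+^2.$$

Because $\deg b_-<\tau$, $\Phi$ is a polynomial that vanishes at zero. Thus $\int\Phi=0$.

The ratio $\overline{b_+}/b_+$ has modulus one and argument at most $\theta_l$ in absolute value. It therefore lies within $\sin\theta_l$ of the constant $\cos\theta_l$. Subtracting this constant gives

$$\Big|\int z^\tau FG|b|^2\Big|\le\sin\theta_l\int|Fb||Gb|\le\sin\theta_l\,\|Fb\|\,\|Gb\|.$$

This is the required correlation bound. $\square$

**Lemma A.2.** *Let $\omega>0$. In each case below there is a polynomial $b$ as in Example 4.1 with*

$$n_b\le\omega m,\qquad r_b(\lceil\omega\tau\rceil)\le\rho(\tau)\quad\text{for all }\tau\ge1,\tag{A.5}$$

*and with the stated bound on $D_b$.*

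*(i) If $0<\delta<1$, $a\ge1$ and $s=\rho(a)<\delta$, then*

$$\log D_b\ge(1-\delta)\Lambda(a,m)-C_\delta\,s\{1+|\log s|+|\log(\omega a)|\},$$

*where the last term is zero if $s=0$.*

*(ii) Under persistent dependence, $D_b\ge c_\alpha(1+\omega m)^\alpha$.*

*Proof.* For (ii), apply Lemma A.1 with one factor, taking $d_0=\alpha/2$ and $n_0=\lfloor\omega m\rfloor$.

For (i), take $b=1$ if $s=0$ or $a\ge m$. Otherwise define, for $j\ge0$,

$$s_j=s(1-\delta)^j,\qquad d_j=\delta s_j/\pi,\qquad t_j=\max\{\tau\le m:\rho(\tau)\ge s_j\},\qquad n_j=\lfloor s_j\omega t_j\rfloor,$$

where $\tau$ runs over integers. Then $t_j\ge\lfloor a\rfloor$, $\theta_l=s_l$ and $\sum_js_j=s/\delta<1$. In particular, $\sum_jn_j\le\omega m$.

Fix $\tau$, and let $l$ be the first index with $s_l\le\rho(\tau)$. For $j<l$ we have $t_j<\tau$, so $\sum_{j<l}n_j<\omega\tau$. Lemma A.1 gives $r_b(\lceil\omega\tau\rceil)\le s_l\le\rho(\tau)$. If there is no such $l$, then $n_b<\omega\tau$ and the coefficient is zero. This proves (A.5).

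Since $n_j+2\ge s_j\omega(t_j+1)/2$, Lemma A.1 also gives

$$\log D_b\ge\sum_j2d_j\log\frac{t_j+1}a+\sum_j2d_j\log\frac{s_j\omega a}4+\log\cos s.$$

By geometric summation, the last two terms are bounded in absolute value by the error term in the statement. The first term is at least

$$\frac2\pi\int_a^m\sum_j\pi d_j\mathbf 1\{s_j\le\rho(t)\}\,\frac{dt}t.$$

If $\rho(t)>0$, the inner sum equals the first $s_l$ that does not exceed $\rho(t)$. Since $\rho(t)\le s$, this is at least $(1-\delta)\rho(t)$. The integral is therefore at least $(1-\delta)\Lambda(a,m)$. $\square$

To prove Theorem 3.1(iii), take $\omega=1/2$. Then $r_b(\tau)\le\rho(\tau)$, and

$$V(m)=\sum_j(1-|j|/m)_+\gamma_b(j)\ge D_b/2.$$

For the first claim, use Lemma A.2(i) with $\delta=\epsilon$ and a fixed $a$ such that $\rho(a)<\epsilon$. For the second, use Lemma A.2(ii) with $\rho\equiv\sin(\pi\alpha/2)$. $\square$

### A.3 Proof of Theorem 4.1 and the upper bounds in Theorem 4.2

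A change of variables and dominated convergence give

$$EZ_1^2\sim v\kappa^q\sigma^2(x_0)f(x_0),\qquad E|Z_1|\le Cv.$$

Also $|Z_i|\le C(1+|\varepsilon_i|)K(x_i)$. By (2.1) and independence across clusters, $E|Z_iZ_j|\le Cv^2$ for all distinct units.

The standardized $Z_i$ therefore have correlations at most $Cv$ in absolute value at nonzero lags. Their linear coefficients are at most $\rho(\tau)$, and $D_N=V(m)$. The standardized $K(x_i)$ have the same two properties, so the bounds below apply to them as well.

*Vanishing dependence.* Fix a small $\delta>0$ and let $a=\min\{m,\lceil\delta/v\rceil\}$. Then $|V(a)-1|\le C(a-1)v\le C\delta$.

If $a<m$, then $aV(a)\ge\delta/(2v)\to\infty$, so (3.1) applies. Moreover,

$$\Lambda(a,m)\le\Lambda_N+\rho(\delta/v)\log(1/\delta)=\Lambda_N+o(1).$$

Whether or not $a<m$, we obtain

$$|\log D_N|\le(1+\epsilon)\Lambda_N+\epsilon+C\delta+o(1).$$

Since $\epsilon$ and $\delta$ are arbitrary, $|\log D_N|\le(1+o(1))\Lambda_N+o(1)$ uniformly over $\mathcal P$.

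*Persistent dependence.* Let $a=\lceil1/v\rceil$, so that $\rho(a)=\rho_0$ for large $N$. We have $V(j)\le C$ for $j\le a$, which settles the case $m\le a$.

If $m>a$, divide the cluster into blocks of length $a$ and one remainder. The sums over odd blocks are consecutive terms of a stationary sequence whose lag-one linear coefficient is at most $\rho_0$. The same holds for even blocks. Theorem 3.1(ii) and the triangle inequality give $mV(m)\le Ca(m/a)^{1+\alpha}$. Hence $D_N\le C(1+mv)^\alpha$.

*Proof of Theorem 4.1.* Design unbiasedness gives $E\hat\ell=EZ_1/v$, which depends only on $f$ and $g$. Conditioning on the population,

$$(Nv)^2\operatorname{var}(\hat\ell)=ND_N\operatorname{var}(Z_1)+\sum_i(w_i-1)EZ_1^2+\sum_{i\ne j}w_iw_j(\pi_{ij}-\pi_i\pi_j)EZ_iZ_j.$$

The last sum is $O(N^2v^2/n)$. Substituting the expansion of $EZ_1^2$ gives (4.1).

The same decomposition applies to $\hat f$, whose mean tends to $f(x_0)$. Since $m\le N$, its inflation factor is at most $C(Nv)^{o(1)}$ under vanishing dependence and $C(Nv)^\alpha$ under persistent dependence. Both are $o(Nv)$, so $\operatorname{var}(\hat f)\to0$. $\square$

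### A.4 Proof of the lower bounds in Theorem 4.2

**Lemma A.3.** *In Example 4.1, let $b$ satisfy (A.5) with $\omega=\delta p$. Then the resulting law belongs to $\mathcal P$, and*

$$E\Big(\sum_{i=1}^m\psi(x_i)\varepsilon_i\Big)^2\ge(1-2\delta)D_b\,mp.\tag{A.6}$$

*Proof.* Extend $Y$ linearly to step functions. Its covariance is

$$EY(\varphi_1)Y(\varphi_2)=\sum_j\gamma_b(j)\int\varphi_1(t)\varphi_2(t+j)\,dt=\int_0^1\sum_{i,j}\gamma_b(i-j)\varphi_1(u+i)\varphi_2(u+j)\,du.\tag{A.7}$$

In particular, $\operatorname{var}Y(I)=|I|$ for intervals of length at most one.

Let $\mathbf x$ denote the whole regressor sequence. Given $\mathbf x$, the errors are jointly Gaussian and each is standard normal. This gives Assumption 2.1. Since the regressors are independent, the Cauchy–Schwarz inequality gives (2.1) with constant $4$.

For $i<j$, the conditional covariance of $\varepsilon_i$ and $\varepsilon_j$ is a function of $(x_i,\dots,x_j)$ that is unchanged by shifting the indices. Hence $(x_i,\varepsilon_i)$ is strictly stationary.

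Next I bound the mixing coefficient. The intervals with $i\le0$ lie at least $\omega\tau$ to the left of those with $i\ge\tau$. Take $\varphi_1$ supported on the former and $\varphi_2$ on the latter. For each $u$, the indices contributing to the last sum in (A.7) are separated by at least $\lceil\omega\tau\rceil$.

Apply (A.5) for each $u$, and then the Cauchy–Schwarz inequality in $u$. Given $\mathbf x$, linear combinations of past and future errors thus have correlation at most $\rho(\tau)$. For jointly Gaussian families, the maximal correlation over all square integrable functions equals that over linear combinations (Kolmogorov & Rozanov 1960).

Now let $F$ and $G$ be square integrable functions of the units $i\le0$ and $i\ge\tau$, respectively. The conditional mean $E(F|\mathbf x)$ depends only on past regressors, and $E(G|\mathbf x)$ only on future ones. These two means are independent, so

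$$|\operatorname{cov}(F,G)|=|E\operatorname{cov}(F,G|\mathbf x)|\le\rho(\tau)\sqrt{\operatorname{var}(F)\operatorname{var}(G)}.$$

The law is therefore in $\mathcal P$.

Finally, the sum in (A.6) equals $Y(A)$, where $A=I_1\cup\dots\cup I_m$. Shifting $A$ by $j$ moves measure at most $|j|$ outside its convex hull and at most $m\omega$ into the gaps. Thus

$$E\{Y(A)^2|\mathbf x\}=\sum_j\gamma_b(j)|A\cap(A+j)|\ge D_b(|A|-n_b-m\omega).$$

Since $E|A|=mp$ and $n_b\le m\omega=\delta mp$, (A.6) follows. $\square$

Apply the lemma with $\psi=\sigma K/M$, where $M$ is a fixed upper bound for $\sigma K$. Then $p\asymp v$ and $\operatorname{var}(Z_1)\sim M^2p$. Because $Z_i-E(Z_i|\mathbf x)=M\psi(x_i)\varepsilon_i$,

$$D_N\ge(1-2\delta)(1+o(1))D_b.$$

Under persistent dependence, take $\delta=1/4$ and use Lemma A.2(ii). This gives $D_N\ge c(1+mv)^\alpha$.

Under vanishing dependence, use Lemma A.2(i) with $a=1/v$. For fixed $\delta$ we have $\omega a\asymp1$ and $\rho(a)\to0$. Hence

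$$\log D_N\ge(1-\delta)\Lambda_N+\log(1-2\delta)-o(1).$$

Letting $\delta$ tend to zero sufficiently slowly completes the proof of (4.2).

*A fixed law.* Within the given subsequence, choose sizes $N_j$ and radii $R_j\downarrow0$ alternately, as follows. Given $R_j$, take $N_j$ so large that the set $|x^c-x_0^c|\le R_j$ carries all but a fraction $2^{-j-2}$ of $E\sigma^2K^2$. Then take $R_{j+1}<R_j/2$ so small that the set $|x^c-x_0^c|\le R_{j+1}$ carries at most that fraction.

Let $\psi_j$ be $\sigma K/M$ at size $N_j$, restricted to the annulus between these radii. The restriction changes $p$ by a factor tending to one. The preceding bounds therefore hold for $\psi_j$ at size $N_j$. In the vanishing case, use $\delta_j\to0$ and take each $N_j$ large enough that the $o(1)$ term for $\delta_j$ is below $1/j$.

Run the constructions for all the $\psi_j$ with the same regressors and independent white noises. A unit with $\psi_j(x_i)>0$ takes its error from the $j$th construction. All other units receive independent standard normal errors. This is well defined because the annuli are disjoint.

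Given $\mathbf x$, the groups of errors are independent, and each has past–future linear correlation at most $\rho(\tau)$. By the Cauchy–Schwarz inequality, so does their union. The proof of Lemma A.3 then shows that this single law is in $\mathcal P$. At size $N_j$, the conditional variance of $\sum Z_i$ is at least the contribution of the $j$th group. This proves (iii). $\square$

*Proof of Corollary 4.1.* By monotonicity,

$$\frac2\pi\rho(m)\log(mv)\le\Lambda_N\le\frac2\pi\rho(1/v)\log(mv).$$

Also $\log(mv)\asymp\log m\asymp\log(1/v)$. Together with Theorem 4.2, these facts give (i) and (ii). In case (iii), integration gives $\Lambda_N\to(2c/\pi)\log(1/\eta)$. $\square$

### A.5 Proof of Theorem 5.1

Put $v=h^q$. Under vanishing dependence $\Lambda_N^*=o(\log N)$, and under persistent dependence $m^\alpha/N\le N^{\alpha-1}$. So both bandwidths in (5.1) satisfy Assumption 4.1.

For the first bandwidth,

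$$\Lambda_N^*\le\Lambda(1/v,m)\le\Lambda_N^*+\rho(1/v)\log\big(vN^{q/(4+q)}\big)=(1+o(1))\Lambda_N^*.\tag{A.8}$$

For the second,

$$Nh^{4+q}=\max\{1,(mv)^\alpha\}.\tag{A.9}$$

*Upper bounds.* Taylor's theorem and the symmetry of $k$ give $|E\hat\ell|\le Ch^2$. The bounds of Appendix **A.3** hold uniformly over $g\in\mathcal G$. For the truncated estimator $T$, Chebyshev's inequality gives

$$E\{T-g(x_0)\}^2\le\frac{4E\hat\ell^2}{f(x_0)^2}+4P\{\hat f<f(x_0)/2\}\le C\{h^4+\operatorname{var}(\hat\ell)+\operatorname{var}(\hat f)\}.$$

Under vanishing dependence, (A.8) bounds both variances by $Ce^{(1+o(1))\Lambda_N^*}/(Nv)$. Under persistent dependence, they are at most $C(1+mv)^\alpha/(Nv)$, which is $O(h^4)$ by (A.9). Substituting (5.1) gives the upper bounds.

*Lower bounds.* Let $\chi$ be smooth and compactly supported on $\mathbb R^q$, with $0\le\chi\le1$ and $\chi(0)=1$. Write

$$\chi_h(x)=\chi\big((x^c-x_0^c)/h\big)\mathbf 1(x^d=x_0^d).$$

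For a small constant $c_0$, both $g_0=0$ and $g_1=c_0h^2\chi_h$ belong to $\mathcal G$. Put

$$\psi(x)=\frac{\sigma(x_0)\chi_h(x)}{2\sigma(x)},\qquad\theta=\frac{2c_0h^2}{\sigma(x_0)}.$$

For small $h$ we have $0\le\psi\le1$, $p\asymp h^q$ and $g_1=\theta\sigma\psi$. Under both hypotheses, generate $(x_i,\varepsilon_i)$ as in Lemma A.3.

Condition on the regressors of one cluster. Adding the drift $\theta/\sqrt{D_b}$ to $W$ adds $\theta|I_i|$ to $Y(I_i)$. It therefore adds $\theta\sigma(x_i)\psi(x_i)$ to $y_i$, and turns the first hypothesis into the second.

The cluster uses $W$ only on an interval of length at most $\sum_{i=1}^m|I_i|+m\omega+n_b$. The expectation of this length is at most $3mp$. A constant drift $d$ on an interval of length $L$ has Kullback–Leibler divergence $d^2L/2$, and taking functions of the noise cannot increase the divergence.

Summing over clusters, the divergence between the two laws of the whole population is at most

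$$\mathcal K=\frac{3Np\theta^2}{2D_b}\le\frac{CNh^{4+q}}{D_b},$$

where $C$ does not depend on $\delta$.

If two laws have divergence at most $\mathcal K$ and their targets differ by $2d$, every estimator has MSE at least $d^2e^{-\mathcal K}/4$ under one of them (Tsybakov 2009, Theorem 2.2). Hence $R_N\ge ch^4$ whenever $Nh^{4+q}\le CD_b$.

Under persistent dependence, take $\delta=1/4$ and the second bandwidth in (5.1). Lemma A.2(ii) and (A.9) verify this condition, which proves (ii).

Under vanishing dependence, fix $\delta$ and take $h=(e^{(1-\delta)\Lambda_N^*}/N)^{1/(4+q)}$. Then $\Lambda(1/v,m)\ge\Lambda_N^*$, so Lemma A.2(i) gives $D_b\ge(1+o(1))Nh^{4+q}$. For all large $N$,

$$R_N\ge cN^{-4/(4+q)}\exp\Big\{\frac{4(1-\delta)}{4+q}\Lambda_N^*\Big\},$$

with $c$ independent of $\delta$. Since $\delta$ is arbitrary, (i) follows. $\square$
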